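# The Optimal Synchronization Time for Distributed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two identical players of a multi-armed bandit without collision sensing must take distinct identifiers and end their initialization in the same round, with error probability at most $\delta$. We determine the least expected duration of this task as $\delta\to0$, with its exact constant, for every instance whose best mean lies in $(0,1)$. The constant depends only on the two best means, and a single scheme attains it with no prior information. When rewards are rare, the duration is $e\log(1/\delta)/(\mu_{(1)}+\mu_{(2)})$ to first order, and the factor $e$ is the exact price of not knowing the means. If the duration must be fixed in advance, a factor proportional to the number of arms is unavoidable in the worst case. We find its sharp constant for any fixed number of players as the number of arms grows.

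**Index Terms**—Multi-player bandits, symmetry breaking, variable-length coding, error exponents

## I. Introduction

In a multi-player bandit, $J$ players repeatedly choose among $K\ge2$ arms with means $\mu=(\mu_1,\dots,\mu_K)$. A player who is alone on arm $k$ receives an independent Bernoulli reward of mean $\mu_k$. Players who share an arm receive zero. Each player sees only its own rewards, so it cannot tell a collision from bad luck. See [2] for a survey.

Algorithms for this problem usually begin by *synchronizing* the players. The players obtain distinct identifiers and leave the initialization together, since later phases are scheduled from that moment.

Schemes based on musical chairs [3], [4] need a lower bound on the smallest mean. Huang, Combes and Trinh [5] need no prior information, but use $O(K^2\log(1/\delta)/\mu_{(1)})$ rounds, where $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ are the sorted means. For two players who know $\mu_{(1)}$, Zhang, Miyamoto, Combes and Yang [1] reduce $K^2$ to $K$ by exchanging random numbers with a channel code. Their matching regret lower bound was withdrawn. The companion paper [6] studies fixed-length schemes for a known channel. It finds the exact two-player exponent for one informative arm and a silent arm, and for two arms of mean one.

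We ask how many rounds synchronization requires. Table I summarizes the answers.

**Table I. Rounds per unit of $\log(1/\delta)$, for $J=2$ and $\delta\to0$.**

| Reference | Knowledge | Length | Rounds |
|---|---|---|---|
| [3] | $\mu_{(K)}$ | fixed | $O(K/\mu_{(K)})$ |
| [5] | none | variable | $O(K^2/\mu_{(1)})$ |
| [1] | $\mu_{(1)}$ | fixed | about $4K/(1-\sqrt{1-\mu_{(1)}})$ |
| Theorem 1 | none | variable | $1/E_{\rm u}(\mu)\le e/\mu_{(1)}$, optimal |
| Theorem 1 | $\mu$ | variable | $1/E_{\rm k}(\mu)$, optimal |
| Theorem 7 | $\mu_{(1)}$ | fixed | about $K/(2\log\frac1{1-\mu_{(1)}})$, optimal as $K\to\infty$ |

*Our Contributions:* 1) We prove a lower bound for all adaptive, randomized two-player schemes. 2) We match it on all instances at once with a scheme that knows nothing about $\mu$. 3) We find the sharp minimax length in the fixed-length model of [1], for any fixed number of players and many arms. 4) We deduce an initialization regret of at most $(2e+o(1))\log T$ without prior information.

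Stopping together is a form of the coordinated attack problem [7]. Fraigniaud, Patt-Shamir and Rajsbaum [8] solved two-party agreement over links that lose messages with a known probability. Lemma 3 and our two voting rules adapt their ideas. Here the players must also break symmetry, choose the arms, and certify an unknown channel. The max–min form of the answer follows the tradition of sequential testing [9], [10].

*Notation:* Logarithms are natural, and $d(x,p)$ is the divergence between Bernoulli laws of means $x$ and $p$. We write $w(p)=-\log(1-p)$ and $[K]=\{1,\dots,K\}$. Arm indices are taken modulo $K$.

## II. Bandit Channel and Synchronization Time

The *view* $H_{t,j}$ of player $j$ after round $t$ consists of a common random seed, a private seed, and its $t$ rewards. The private seeds are i.i.d. and independent of the common seed. A *scheme* is one rule, used by every player, that maps a view either to the next arm or to a decision to stop with an identifier $Z_j\in[J]$. Our lower bounds allow the common seed, and our upper bounds do not need it.

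Except in Section V, $J=2$. Let $\tau_j$ be the stopping time of player $j$, and let $\tau=\min(\tau_1,\tau_2)$. An *error* occurs if $\tau<\infty$ and either $\tau_1\ne\tau_2$ or $Z_1=Z_2$. Its probability is $P_e(\mu)$. A scheme is *$\delta$-correct* if $P_e(\nu)\le\delta$ for every $\nu\in[0,1]^K$.

Define
$$
\phi(p,q)=\max\{w(p),w(q)\},\qquad \chi(p,q)=-\log\big(pq+(1-p)(1-q)\big),\qquad \psi=\max\{\phi,\chi\}.
$$
For $p\ge q$, a direct calculation gives $\psi(p,q)=w\big(p+q(1-2p)^+\big)$. Hence $\psi$ is symmetric and nondecreasing in each argument, and
$$
\psi=\chi\ \text{ if }\max(p,q)\le\tfrac12,\qquad \psi=\phi\ \text{ if }\max(p,q)\ge\tfrac12. \tag{1}
$$
For $\beta,x,y\in[0,1]$, let
$$
G_\beta(x,y)=\inf_{(p,q)\in(0,1)^2}\Big\{\beta\,[d(x,p)+d(y,q)]+(1-\beta)\,\psi(p,q)\Big\}. \tag{2}
$$
The exponents for known and unknown means are
$$
E_{\rm k}(\mu)=\psi(\mu_{(1)},\mu_{(2)}),\qquad E_{\rm u}(\mu)=\max_{\beta\in[0,1]}G_\beta(\mu_{(1)},\mu_{(2)}).
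$$

**Theorem 1 (Optimal synchronization time).** *Fix $K\ge2$.*

*(a) For every family of $\delta$-correct schemes and every $\mu$ with $0<\mu_{(1)}<1$,*
$$
\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\ge\frac1{E_{\rm u}(\mu)}.
$$

*(b) There are $\delta$-correct schemes, depending only on $K$ and $\delta$, for which this ratio tends to $1/E_{\rm u}(\mu)$ for every such $\mu$.*

*(c) If $\mu$ is known and only $P_e(\mu)\le\delta$ is required, the optimal limit is $1/E_{\rm k}(\mu)$.*

In (2), $\beta$ is the fraction of time spent collecting evidence that two arms are good. The remaining time is spent agreeing on whether to stop. The pair $(p,q)$ describes the alternative instance on which these two steps are jointly most likely to fail.

**Proposition 2 (Properties of the exponents).** *The function $G$ is continuous on $[0,1]^3$, and $E_{\rm u}(\mu)\ge\mu_{(1)}/e$. As $\mu_{(1)}\to0$,*
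$$
E_{\rm k}(\mu)\sim\mu_{(1)}+\mu_{(2)},\qquad E_{\rm u}(\mu)\sim(\mu_{(1)}+\mu_{(2)})/e.
$$

*Proof:* As an infimum of continuous functions, $G$ is upper semicontinuous. With the convention $0\cdot\infty=0$, it is also the minimum over $[0,1]^2$ of a jointly lower semicontinuous function. It is therefore continuous.

The inequality $d(x,p)\ge x\log(x/p)-x+p$ implies
$$
e^{-1}d(x,p)+(1-e^{-1})p\ge x/e. \tag{3}
$$
Since $\psi(p,q)\ge p$, taking $\beta=1/e$ gives $E_{\rm u}\ge\mu_{(1)}/e$.

By monotonicity, the minimum may be restricted to $p\le\mu_{(1)}$ and $q\le\mu_{(2)}$. There $\psi(p,q)=(1+O(\mu_{(1)}))(p+q)$. This gives the estimate of $E_{\rm k}$ and, with (3), the lower estimate of $E_{\rm u}$. For the upper estimate, take $(p,q)=(\mu_{(1)},\mu_{(2)})/e$ and use $d(x,x/e)=x/e+O(x^2)$. ∎

If $\mu_{(2)}=0$, then $q=0$ is optimal and $\psi(p,0)=d(0,p)$. In that case $E_{\rm u}$ is exactly the capacity of the Z-channel with success probability $\mu_{(1)}$.

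## III. Lower Bound and Error Analysis

Fix a scheme and a horizon $n$. For the analysis, let a player who has stopped keep playing arm 1. This affects neither $\tau$ nor the error event.

Given a view $h$ of length at most $n$, append zero rewards until its length is $n$. Set $g(h)=0$ if the player has not stopped on this completed view. Otherwise set $g(h)=+1$ for identifier 1 and $g(h)=-1$ for identifier 2. Thus $g(h)$ is what the player would decide if it were never rewarded again. Put
$$
\Phi_t=|g(H_{t,1})+g(H_{t,2})|\in\{0,1,2\}.
$$
If $\Phi_n\ne0$, an error has occurred. We first show that $\mathbb E[\Phi_t]$ cannot decrease quickly.

**Lemma 3 (Persistence of disagreement).** *For every $\nu$ with $\nu_{(1)}<1$ and every $t\le n$,*
$$
\mathbb E_\nu[\Phi_t]\le 2P_e(\nu)\,e^{(n-t)E_{\rm k}(\nu)}.
$$

*Proof:* Condition on the views $h,h'$ at time $t$. If the next arms coincide, both rewards are zero and $\Phi_{t+1}=\Phi_t$.

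Otherwise let $p,q$ be the means of the two arms. Write $\Phi^{yy'}=|g(hy)+g(h'y')|$ for the value after rewards $y,y'$. The triangle inequality gives
$$
\Phi_t=\Phi^{00}\le\Phi^{01}+\Phi^{11}+\Phi^{10}.
$$
The conditional mean of $\Phi_{t+1}$ is therefore at least
$$
\big[(1-p)(1-q)+\min\{(1-p)q,\ pq,\ p(1-q)\}\big]\Phi_t=e^{-\psi(p,q)}\Phi_t\ge e^{-E_{\rm k}(\nu)}\Phi_t.
$$
Iterate, and use $\mathbb E_\nu[\Phi_n]\le2P_e(\nu)$. ∎

**Lemma 4 (Stopping requires disagreement).** *If $\mu_{(1)}<1$, then*
$$
\mathbb P_\mu\{\tau\le n\}\le\frac4{1-\mu_{(1)}}\sum_{t=0}^n\mathbb E_\mu[\Phi_t].
$$

*Proof:* Given the common seed, $g(H_{0,1})$ and $g(H_{0,2})$ are i.i.d. If each is nonzero with probability $a$, the conditional mean of $\Phi_0$ is at least $a^2+2a(1-a)\ge a$. Hence $\mathbb E|g(H_{0,1})|\le\mathbb E\Phi_0$.

The value of $g$ does not change in a collision. In any other round, with the notation of the previous proof, the conditional mean of $|g(H_{t+1,1})-g(H_{t,1})|$ is
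$$
p\,|g(h1)-g(h0)|\le p\,\Phi^{10}+\Phi^{00}\le\frac{\mathbb E[\Phi_{t+1}\mid h,h']}{1-\mu_{(1)}}+\Phi_t.
$$
Summing over $t$,
$$
\mathbb P_\mu\{\tau_1\le n\}=\mathbb E|g(H_{n,1})|\le\frac2{1-\mu_{(1)}}\sum_{t=0}^n\mathbb E\Phi_t.
$$
The same bound holds for $\tau_2$. ∎

These lemmas give the lower bound in Theorem 1(c). Indeed,
$$
\mathbb P_\mu\{\tau\le n\}\le\frac{8(n+1)}{1-\mu_{(1)}}\,\delta\, e^{nE_{\rm k}(\mu)},
$$
which vanishes for $n=\lfloor(1-\varepsilon)\log(1/\delta)/E_{\rm k}(\mu)\rfloor$.

For unknown means we change the instance. The players can distinguish $\mu$ from $\nu$ at rate at most
$$
D(\nu)=\max_{k\ne l}\,[d(\mu_k,\nu_k)+d(\mu_l,\nu_l)].
$$

**Lemma 5 (Only two arms matter).** *Let $0<\mu_{(1)}<1$ and $0<\beta<1$. There is $\nu$ such that*
$$
\beta D(\nu)+(1-\beta)E_{\rm k}(\nu)=G_\beta(\mu_{(1)},\mu_{(2)}).
$$

*Proof:* Relabel the arms so that $\mu_1\ge\mu_2\ge\cdots$. Let $(p,q)\in[0,1]^2$ attain (2). By monotonicity we may assume $0<p\le\mu_1$ and $q\le\mu_2$. We may also assume $p\ge q$. Indeed, if $p<q$, exchanging them preserves $\psi$ and changes the sum of the divergences by
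$$
-(\mu_1-\mu_2)\log\frac{q(1-p)}{p(1-q)}\le0.
$$

We claim that
$$
d(\mu_2,q)\le d(\mu_1,p). \tag{4}
$$
This is clear if $\mu_2=0$. If $p\ge1/2$, then $\psi$ does not depend on $q\in[0,p]$. Optimality then forces $q=\min(p,\mu_2)$, and (4) follows.

In the remaining case $0<q\le p<1/2$, and $\psi=\chi$ near $(p,q)$. Setting the derivatives with respect to the log-odds of $p$ and $q$ to zero gives
$$
p=\beta\mu_1+(1-\beta)r,\qquad q=\beta\mu_2+(1-\beta)r,\qquad r=\frac{pq}{pq+(1-p)(1-q)}.
$$
Since $q\le\mu_2$, we have $r\le\mu_2$. The function $x\mapsto d(x,\beta x+(1-\beta)r)$ is convex, nonnegative, and zero at $r$. It is thus nondecreasing on $[r,1]$, which proves (4).

Take $\nu_1=p$, $\nu_2=q$, and $\nu_k=\min(\mu_k,q)$ for $k\ge3$. Then $E_{\rm k}(\nu)=\psi(p,q)$. For $k\ge3$ we have $d(\mu_k,\nu_k)\le d(\mu_2,q)$, so (4) gives $D(\nu)=d(\mu_1,p)+d(\mu_2,q)$. ∎

*Proof of Theorem 1(a):* Fix $\varepsilon>0$. For each $\beta\in[0,1]$ there is $\nu$, with $D(\nu)$ and $E_{\rm k}(\nu)$ finite, such that
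$$
\beta D(\nu)+(1-\beta)E_{\rm k}(\nu)<E_{\rm u}(\mu)+\varepsilon. \tag{5}
$$
For $0<\beta<1$ use Lemma 5. For $\beta=1$ take $\nu=\mu$, and for $\beta=0$ take a small positive multiple of $\mu$. Each choice satisfies (5) on a neighborhood of its $\beta$, so finitely many choices cover $[0,1]$.

For $t\le n$, take from this finite set a $\nu$ that satisfies (5) at $\beta=t/n$. Let $L_t$ be the log-likelihood ratio of $\mu$ against $\nu$ for the two views at time $t$. Under $\mu$, its increments are bounded and have conditional mean at most $D(\nu)$. Azuma's inequality gives
$$
\mathbb P_\mu\{L_t>tD(\nu)+\varepsilon n\}\le e^{-cn},
$$
where $c>0$ depends only on $\mu$ and $\varepsilon$. By Lemma 3 and $\delta$-correctness,
$$
\mathbb E_\mu[\Phi_t]\le e^{tD(\nu)+\varepsilon n}\,\mathbb E_\nu[\Phi_t]+2e^{-cn}\le2\delta\, e^{n(E_{\rm u}(\mu)+2\varepsilon)}+2e^{-cn}.
$$
For $n=\lfloor\log(1/\delta)/(E_{\rm u}(\mu)+3\varepsilon)\rfloor$, Lemma 4 now gives $\mathbb P_\mu\{\tau\le n\}\to0$. Let $\varepsilon\to0$. ∎

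## IV. Universal Stopping Rule for the Bandit Channel

### A. Voting with unknown means

Suppose the players have agreed on two arms $k_0,k_1$, with unknown means $p,q$. Each player holds a *vote* $v\in\{0,1\}$ and plays arm $k_v$. A vote can change only after a reward. Equal votes cause a collision, so they remain equal forever.

There are two ways to remove a disagreement.

- Under the *two-way rule*, every rewarded player changes its vote. Disagreement survives a round with probability $e^{-\chi(p,q)}$.
- Under the *one-way rule for $v$*, a rewarded player changes its vote only if that vote is $v$. Disagreement survives with probability $1-p$ for $v=0$, and $1-q$ for $v=1$.

The best rule depends on $(p,q)$. The next lemma shows that one data-dependent switch is enough for our purpose.

**Lemma 6 (Universal voting).** *Let $A:(0,1)^2\to\mathbb R$ be convex, let $N\ge1$ be an integer, and suppose that $A+N\psi\ge\Lambda$ on $(0,1)^2$. There is a voting procedure of $N+2$ rounds, depending only on $(A,N,\Lambda)$, whose probability $Q(p,q)$ of ending in disagreement satisfies*
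$$
e^{-A(p,q)}\,Q(p,q)\le(N+1)^3e^{-\Lambda}\qquad\text{for all }(p,q)\in(0,1)^2.
$$

*Proof:* The players start with the two-way rule. As long as they disagree, they have received identical reward sequences, so they make identical computations. Once they agree, their computations no longer matter.

After $t\le N$ rounds with $j$ rewards, define the convex functions
$$
B_t(p,q)=-\log\left[\binom tj(pq)^j\big((1-p)(1-q)\big)^{t-j}\right],\qquad F_t=A+B_t+(N-t)\phi.
$$
The binomial theorem gives $B_t\ge t\chi$. Let $\mathcal L=(0,1/2]^2$. From (1) we obtain three facts:

1. $F_0\ge\Lambda$ outside $\mathcal L$.
2. $F_N\ge\Lambda$ on $\mathcal L$.
3. For every $t$, $F_t\ge\Lambda$ wherever $\max(p,q)=1/2$.

Let $\sigma$ be the first $t\ge0$ at which $F_t\ge\Lambda$ on all of $\mathcal L$. By fact 2, $\sigma\le N$. With $M=N+1-\sigma$, we claim that
$$
A+B_\sigma+M\phi\ge\Lambda-\log N\quad\text{on }(0,1)^2. \tag{6}
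$$
On $\mathcal L$ this follows from the definition of $\sigma$. If $\sigma=0$, fact 1 covers the rest of the square.

If $\sigma\ge1$, the convex set $\{F_{\sigma-1}<\Lambda\}$ meets $\mathcal L$. By fact 3 it avoids the boundary $\max(p,q)=1/2$, so it lies inside $\mathcal L$. Hence $F_{\sigma-1}\ge\Lambda$ outside $\mathcal L$. Round $\sigma$ multiplies the binomial coefficient by at most $\sigma$, so $B_\sigma\ge B_{\sigma-1}-\log N$. This proves (6).

The function
$$
A+B_\sigma+M\,[\xi w(p)+(1-\xi)w(q)]
$$
is convex and continuous in $(p,q)$, and affine in $\xi$ on the compact interval $[0,1]$. By Sion's minimax theorem [11], the infimum over $(p,q)$ and the maximum over $\xi$ can be exchanged. Thus (6) gives one $\xi$ for which this function is at least $\Lambda-\log N$ everywhere.

After round $\sigma$, use the one-way rule for 0 during $m_0=\lceil\xi M\rceil$ rounds. Then use the one-way rule for 1 during $m_1=M+1-m_0\ge(1-\xi)M$ rounds. The total length is $N+2$.

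Each value of $(\sigma,j)$ contributes at most $e^{-B_\sigma}(1-p)^{m_0}(1-q)^{m_1}\le Ne^{A-\Lambda}$ to $Q$. There are at most $(N+1)^2$ such values. ∎

### B. Messages that are never misread

In round $t$, call arm $t$ (modulo $K$) the *carrier* and arm $t+1$ the *spare*. To send a bit, reserve two windows of $bK$ rounds, one for each value. The receiver always plays the carrier. The sender plays the spare in the window of its bit and the carrier in the other window.

A message is *received* if every bit produces at least one reward. A player with nothing to send stays on the carrier, so nothing is received from it. A received message is therefore always correct. A message of $B$ bits is lost with probability at most $B(1-\mu_{(1)})^b$.

### C. The scheme

The scheme runs epochs $\ell=\ell_0,\ell_0+1,\dots$, where $\ell_0=\lceil\log(2/\delta)\rceil$. Each epoch starts afresh, with
$$
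b=\lceil\sqrt\ell\,\rceil,\qquad\eta=\ell^{-1/8},\qquad\Lambda=\ell+5\log(\ell^2+1).
$$

**Step 1: election ($bK$ rounds).** Each player chooses uniformly between the carrier and the spare. A player rewarded on the carrier becomes the *leader* and stays on the carrier for the rest of the step. Any other player is a *follower*. This is one-arm musical chairs [4], [6], and it produces at most one leader.

**Step 2: estimation ($bK$ rounds).** The leader plays the carrier and followers play the spare. The leader obtains empirical means $\tilde\mu_k$, and selects the empirically best and second-best arms $k_0,k_1$.

**Step 3: plan.** The leader computes
$$
\hat E=\max_\beta\ \min\big\{G_\beta(x,y):\ x,y\in[0,1],\ |x-\tilde\mu_{k_0}|\le2\eta,\ |y-\tilde\mu_{k_1}|\le2\eta\big\}
$$
and a maximizer $\hat\beta$. It sets
$$
n_1=\lceil\hat\beta\Lambda/\hat E\rceil+b,\qquad N=\lceil(1-\hat\beta)\Lambda/\hat E\rceil+1.
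$$
If $\hat E>0$ and $n_1,N\le\ell^2$, it sends the plan $(k_0,k_1,n_1,N)$. A leader that sends no plan, or a follower that receives none, stays on the carrier until the epoch ends.

**Step 4: sampling ($n_1$ rounds).** The leader plays $k_0$ and the follower plays $k_1$. Their empirical means in this step are $\hat x$ and $\hat y$. Define the convex function
$$
A(p,q)=n_1\,[d(\hat x,p)+d(\hat y,q)].
$$

**Step 5: handshake.** Three message slots follow.

- The follower sends $\hat y$. If the leader receives it and finds that $\inf(A+N\psi)\ge\Lambda$, the leader becomes *active* with vote 0.
- An active leader sends $\hat x$. If the follower receives it, the follower becomes active with vote 1.
- An active follower sends one bit. If the leader receives it, the leader's vote becomes 1.

**Step 6: voting ($N+2$ rounds).** Active players run the procedure of Lemma 6. A player that has the plan but is not active plays $k_0$. An active player with final vote 1 stops, with identifier 1 if it is the leader and 2 otherwise.

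Messages have a fixed length of $O(\log(K\ell))$ bits. Every epoch is padded to a deterministic length $T_\ell=O(\ell^2)$, so players who have not stopped begin the next epoch together.

*Proof of Theorem 1(b):* We first bound the error probability of one epoch, for $\nu\in(0,1)^K$.

If there is no active leader, there is no active follower, and nobody stops. If only the leader is active, it has received $\hat y$, so the follower has the plan. The leader's vote is 0, both players stay on $k_0$, and nobody stops. If both are active, they have different roles and the same $(A,N,\Lambda)$. An error then requires their final votes to differ.

Condition on Steps 1–3 with the plan delivered, and let $(p,q)=(\nu_{k_0},\nu_{k_1})$. Each value of $(\hat x,\hat y)$ has probability at most $e^{-A(p,q)}$. By Lemma 6, the error probability is at most
$$
(n_1+1)^2(N+1)^3e^{-\Lambda}\le e^{-\ell}.
$$
The error probability of an epoch is a polynomial in $\nu$, so the bound extends to $[0,1]^K$. Since $\sum_{\ell\ge\ell_0}e^{-\ell}\le\delta$, the scheme is $\delta$-correct.

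Now fix $\mu$. Call an epoch *good* if a leader is elected, no message is lost, and all empirical means of Steps 2 and 4 are within $\eta$ of the true means. The election fails with probability at most $(1-\mu_{(1)}/2)^b$. By Hoeffding's inequality, each empirical mean of uncollided samples is inaccurate with probability at most $2e^{-2\ell^{1/4}}$. So the probability $\rho_\ell$ that the epoch is not good decays faster than every power of $\ell$.

In a good epoch, every point $(x,y)$ considered in Step 3 is within $3\eta$ of $(\mu_{(1)},\mu_{(2)})$ in each coordinate. Uniform continuity of $G$ gives $\hat E=E_{\rm u}(\mu)+o(1)$, so the plan is sent when $\ell$ is large. The pair $(\hat x,\hat y)$ is among those points, and hence
$$
\inf(A+N\psi)\ge\frac{\Lambda}{\hat E}\,G_{\hat\beta}(\hat x,\hat y)\ge\Lambda.
$$
Both players therefore enter Step 6 with vote 1. They stop together after
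$$
n_1+N+O\big(K\sqrt\ell\,\log(K\ell)\big)=(1+o(1))\,\ell/E_{\rm u}(\mu)
$$
rounds of the epoch. It follows that
$$
\mathbb E_\mu[\tau]\le(1+o(1))\frac{\ell_0}{E_{\rm u}(\mu)}+\sum_{\ell\ge\ell_0}\rho_\ell\,(T_\ell+T_{\ell+1}).
$$
The sum tends to zero, and part (a) gives the matching lower bound. ∎

*Proof of the upper bound in Theorem 1(c):* Use the two best arms and $N=\lceil\ell/E_{\rm k}(\mu)\rceil$. Omit Steps 2 and 4 and the test in Step 5, and replace every message by one bit. In Step 6, use throughout whichever rule attains $\psi(\mu_{(1)},\mu_{(2)})$. Disagreement survives with probability at most $e^{-\ell}$, and the rest of the proof is unchanged. ∎

## V. Random Codes for Fixed-Length Synchronization

We now allow $J\ge2$ players but require, as in [1], that they all stop at a prescribed time $n$. An error occurs if two identifiers coincide. Prior information is necessary to choose $n$. Given $m\in(0,1)$, $s\in[K]$ and $0<\Gamma\le s\,w(m)$, let
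$$
\Theta=\Big\{\mu:\ \sum_{i=1}^s w\big(\min(\mu_{(i)},m)\big)\ge\Gamma\Big\}.
$$
For $s=1$ and $\Gamma=w(m)$, this is the class $\mu_{(1)}\ge m$.

**Theorem 7 (Minimax fixed length).**

*(a) If $\sum_kw(\mu_k)=\Gamma$, every scheme of length $n$ has error probability at least $J^{-1}e^{-2n\Gamma/K}$ on some cyclic shift of $\mu$.*

*(b) For every $\varepsilon\in(0,1/2)$ there is $C=C(\varepsilon,m)$ such that, if $K\ge CsJ^3$, there are schemes with*
$$
\sup_{\mu\in\Theta}P_e(\mu)\le\exp\big(-2(1-2\varepsilon)^2\,n\Gamma/K+O(\log n)\big)\qquad\text{as }n\to\infty.
$$

The class $\Theta$ contains all shifts of a vector with $s$ equal nonzero entries and $\sum_kw(\mu_k)=\Gamma$. The minimax length is therefore $(1+o(1))K\log(1/\delta)/(2\Gamma)$, as $\delta\to0$ and then $sJ^3/K\to0$. On such vectors, the length guaranteed in [1] is asymptotically at least 16 times larger, because $1-\sqrt{1-x}\le w(x)/2$.

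*Proof of (a):* We use the event, also considered in [1], that two players see only zeros. Fix the common seed and the seeds of players 1 and 2. Let $x_{t,1},x_{t,2}$ be the arms they play if they are never rewarded. Whatever the others do, both see only zeros with probability at least
$$
\exp\Big(-\sum_{t=1}^n\big[w(\mu_{x_{t,1}})+w(\mu_{x_{t,2}})\big]\Big).
$$
By Jensen's inequality, the average of this bound over the cyclic shifts is at least $e^{-2n\Gamma/K}$, for every value of the seeds. The two identifiers chosen after all-zero rewards are i.i.d. given the common seed. They coincide with probability at least $1/J$. ∎

*Proof of (b):* As in [1], the players rank their names. Here, however, a name comes from a reward. Two players cannot be rewarded on the same arm in the same round, so names are distinct and have only $O(\log n)$ bits. We first use a common seed and remove it at the end. Any unused rounds are ignored.

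**Search.** Each player makes $r=\lfloor(1-2\varepsilon)n/K\rfloor$ sweeps through the arms, in independent uniformly random orders. Let $S$ be its $s$ most rewarded arms. The player is *named* if these gave at least $\gamma\Gamma r$ rewards, where $\gamma>0$ is chosen below. Its name consists of $S$ and the time and arm of its first reward. There are at most $2^KnK$ possible names.

We bound the probability that two given players are both unnamed. Their total reward $R$ on the $s$ truly best arms would then be less than $2\gamma\Gamma r$. Within a sweep, reveal all players' visiting times for these arms, one arm at a time. The conditional probability of a collision on the next arm is at most $\binom J2/(K-s)\le\pi$, where $\pi=J^2/K$. For $\zeta\in(0,1)$ and $x_i=\min(\mu_{(i)},m)$, it follows that
$$
\mathbb E[\zeta^R]\le\prod_{i=1}^s\Big[\pi+(1-\pi)\big(1-(1-\zeta)x_i\big)^2\Big]^r.
$$
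As a function of $x_i\in[0,m]$, minus the logarithm of the bracket vanishes at zero. Its derivative tends uniformly to $2w'(x_i)\ge2$ as $\zeta,\pi\to0$. So for small $\zeta=\zeta(\varepsilon,m)<1/e$ and large $C$, the bracket is at most $e^{-2(1-\varepsilon)w(x_i)}$. Set $\gamma=\varepsilon/\log(1/\zeta)$. Markov's inequality gives
$$
\mathbb P\{R<2\gamma\Gamma r\}\le e^{-2(1-2\varepsilon)\Gamma r}.
$$

Next let $\theta=\gamma e^{-1-2/\gamma}$. By Chernoff's bound, a fixed set of total mean below $\theta\Gamma$ gives a player at least $\gamma\Gamma r$ rewards with probability at most $(e\theta/\gamma)^{\gamma\Gamma r}=e^{-2\Gamma r}$. After a union bound, we may assume that at most one player is unnamed and that every named player has
$$
\sum_{k\in S}\mu_k\ge\theta\Gamma.
$$

**Listing ($\lfloor\varepsilon n\rfloor$ rounds).** Put $L=\lceil72J/(\varepsilon\theta)\rceil$. For large $C$ we have $sL\le K/2$. In each round, the common seed gives a uniformly random set $W$ of $L$ arms. It also gives each possible name an independent symbol. This symbol is a pause with probability $1/2$, and otherwise a uniform arm of $W$.

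A named player plays its symbol if that symbol is an arm. On a pause, if $S\cap W$ is a single arm, it plays that arm with probability $1/J$. In all other cases, and if unnamed, a player stays outside $W$. A reward on arm $k$ lets the player delete from its list every other name whose symbol is $k$. The name of an actual player is never deleted.

Fix a named player and $L$ unused names. For each $k\in S$:

- $S\cap W=\{k\}$ has probability at least $L/(2K)$.
- Given such a $W$, the player pauses and plays $k$ with probability $1/(2J)$.
- Each other player is on $k$ with probability at most $1/J$, independently. So none is there with probability at least $1/3$.
- One of the unused names has symbol $k$ with probability $1-(1-\frac1{2L})^L\ge1/3$.

Each round thus deletes one of these $L$ names with probability at least $L\theta\Gamma/(36JK)\ge2\Gamma/(\varepsilon K)$, independently across rounds. There are polynomially many sets of $L$ names. Except with probability $e^{-2n\Gamma/K+O(\log n)}$, every named player therefore ends with at most $2L$ names.

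**Confirmation ($2L$ blocks of $\lfloor\varepsilon n/(2L)\rfloor$ rounds).** In each round, the common seed independently gives each name a mode and a *post*. The mode is listen or jam with probability $1/(4J)$ each, and rest otherwise. The post is a uniform arm of the name's set $S$.

A listening player plays its own post. In block $i$, a jamming player plays the post of the $i$-th name on its list, if there is one. All remaining players choose uniformly random arms. A player *confirms* another name $u$ if, in some block, it gets no reward in the rounds where it listens and the mode of $u$ is jam.

Every actual name is confirmed, because its owner has the listener on its list. Now let $u$ be unused. In any round, the other players all avoid the listener's post with probability at least $1-(J-1)(\frac1{2J}+\frac1K)\ge\frac14$. A round therefore refutes $u$ for its block with probability at least $\theta\Gamma/(64J^2s)$. For large $C$ we have $K\ge256LJ^2s/(\varepsilon\theta)$. Then some unused name is confirmed with probability at most $e^{-2n\Gamma/K+O(\log n)}$.

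**Decision.** A named player outputs one plus the number of confirmed names smaller than its own. An unnamed player outputs $J$. Outside the events bounded above, the identifiers are distinct.

**Removing the common seed.** Given the seed, the error probability is a combination of at most $(n+1)^{2K}$ monomials $\prod_k\mu_k^{a_k}(1-\mu_k)^{b_k}$. The coefficients are nonnegative and do not depend on $\mu$. By Markov's inequality and a union bound, some seed makes every coefficient at most $2(n+1)^{2K}$ times its mean. This seed works for all $\mu\in\Theta$. ∎

## VI. Regret Analysis

As in [1], the initialization regret over a horizon $T$ counts the reward lost during synchronization, together with all remaining reward after an error. For two players,
$$
\mathcal R_{\rm init}(\mu,T)\le(\mu_{(1)}+\mu_{(2)})\big(\mathbb E_\mu[\tau]+T\,P_e(\mu)\big).
$$

**Corollary 8 (Regret without prior information).** *For every $K\ge2$ and every $\mu$ with $0<\mu_{(1)}<1$, the scheme of Section IV with $\delta=1/T$ satisfies*
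$$
\limsup_{T\to\infty}\frac{\mathcal R_{\rm init}(\mu,T)}{\log T}\le\frac{\mu_{(1)}+\mu_{(2)}}{E_{\rm u}(\mu)}\le2e.
$$

*Proof:* Combine Theorem 1(b) with Proposition 2. ∎

The corresponding bounds are about $8K$ in [1], which uses $\mu_{(1)}$, and $O(K^2)$ in [5]. Our lower-order terms do depend on $K$. Our lower bounds concern duration only, so they do not restore the regret bound withdrawn in [1].

## VII. Conclusion

We found the optimal synchronization time of two bandit players, both with and without knowledge of the means. Only the two best arms affect its leading term, and not knowing the means costs a factor $e$ when rewards are rare. The factor $K$ of [1] comes from fixing the length in advance, and we found its sharp minimax constant. The exact variable-length constant for three or more players is not determined here, nor is the fixed-length constant when a positive fraction of the arms is informative.
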